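# Near-Optimal Sketches of Multidimensional Time Series for Discord Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discord is the subsequence of a test time series that lies farthest from every training subsequence. To find discords of length $m$ among $d$ series of length $n$, Yeh et al. compress the data to $kn$ numbers, with $k=\sqrt d$, and search the result in time $O(kn^2)$. Their detection threshold is $md^{1/4}/\sqrt\delta$ for arbitrary data and failure probability $\delta$, and $2m\eta$ for periodic data with noise level $\eta$. We determine, up to logarithmic factors, what a sketch of this size can detect. Our sketch has size $\tilde O(kn)$, is built in near-linear time, and is searched in time $\tilde O(kn^2)$. It recovers the whole $z$-normalized matrix profile of every dimension within additive error $\sqrt{d/k}$. This removes the factor $m$, and no sketch can do better by more than logarithmic factors. For periodic data we obtain a threshold close to $\eta\sqrt{2(m+d/k)}$, without knowing the period or the noise level. We also prove that the dependence on $d/k$ is necessary, so the earlier threshold $2m\eta$ cannot hold for large $d$.

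## I. Introduction

The matrix profile [2] records the distance from each subsequence to its nearest neighbor, and its largest entry marks the discord. Computing it for $d$ concurrent series takes $dn$ numbers of storage and $O(dn^2)$ time. Yeh et al. [1] reduce both costs with a count sketch [3], which adds the series, with random signs, into $k$ groups.

Their analysis leaves open how strong a discord must be to survive compression. Its first threshold, $md^{1/4}/\sqrt\delta$, exceeds $2\sqrt m$, the largest possible $z$-normalized distance. Its second threshold, $2m\eta$ [1, Lemma 2], is derived from the noise in a single dimension and leaves out the noise of the other dimensions in the same group.

To see how one can do better, follow the Fourier coefficients of a window as it slides along a series. For a sinusoid, a few coefficients are large. We must keep these, but a coarse record of each is enough. For white noise, all coefficients are small. We need a fine record, but only for a random few. We therefore record a $2^{-a}$ fraction of the frequencies with tolerance proportional to $2^{-a/2}$, for every level $a$. All levels obey the same bound on storage and the same bound on variance, whatever the data.

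This paper makes three contributions.

- **Arbitrary data.** A sketch of $\tilde O(dn/\tau^2)$ words gives every subsequence distance within $\pm\tau$, for both the plain and the $z$-normalized distance (Theorem 1). At the size used in [1], the threshold falls from $md^{1/4}/\sqrt\delta$ to $\tilde O(d^{1/4})$. The sketch alone identifies both the time and the dimension.
- **Periodic data.** A pooled version detects anomalies whose score is above roughly $\eta\sqrt{2(m+d/k)}$ (Theorem 2).
- **Optimality.** In the worst case, both trade-offs are tight up to logarithmic factors among all sketches, linear or not (Theorems 3 and 4).

## II. Background

### A. Related Work

The closest work is [1]. Dictionary representations [4] also compress the training series with a bound on the profile error, but that bound is small only when the series is repetitive. Sketches for general point sets [5] give additive error $\tau$ with $\tilde O(m/\tau^2)$ bits per $z$-normalized subsequence. Theorem 1 saves a factor of about $m$ by using the overlap between subsequences.

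For strings, Bar-Yossef et al. [6] showed that a text cannot be compressed if exact occurrences must be recognized. They also gave nearly tight bounds for a gap version of that problem. Our Theorem 3 is an argument of the same kind. Approximating Hamming distances under shifts is studied for sketches in [7] and for streams in the recent preprint [8]. We claim no improvement for those problems. Here two long real-valued series are both compressed, and every window has its own endpoints and normalization.

Several ingredients are borrowed. Following sliding Fourier coefficients goes back to Faloutsos et al. [9], who use a fixed set of frequencies. Giving coordinates random tolerances is the idea of precision sampling [10], and our telescoping estimator is a form of multilevel Monte Carlo [11]. The storage bound uses the dyadic decomposition of Rademacher and Menshov, and the fast construction uses the Taylor expansion of Anderson and Dahleh [12]. The pooled sketch uses the random Fourier features of Rahimi and Recht [13]. Theorem 4 combines the direct-sum argument for $\ell_\infty$ in [14] with the Gaussian rotation trick of Maurey and Pisier.

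### B. Definitions and Notation

The input consists of training series $T^{(j)}_{\rm train}$ and test series $T^{(j)}_{\rm test}$ for $j=1,\dots,d$. Their lengths satisfy $m\le n_{\rm train},n_{\rm test}\le n$. We first fix the distance.

**Definition 1.** The *subsequence* $T_{i,m}$ is the restriction of $T$ to the window $[i,i+m)$. The *plain distance* between two subsequences is their Euclidean distance. The *$z$-normalized distance* is their Euclidean distance after each is shifted and scaled to mean 0 and variance 1. A constant subsequence is normalized to zero.

The definitions in [1] use the $z$-normalized distance, while its analysis uses the plain one. For the plain distance, Theorems 1 and 3 fix the scale by $\|T\|^2\le n$ for every series. This holds once each whole series is normalized, as in [1]. For the $z$-normalized distance, $U\ge2$ is any number such that every nonconstant subsequence has standard deviation in $[1/U,U]$. We enlarge $U$ if necessary so that $\tau\ge1/U$.

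**Definition 2.** Let $D_j(i,i')$ be the distance between test subsequence $i$ and training subsequence $i'$ in dimension $j$. The *score* of $(j,i)$ is $\min_{i'}D_j(i,i')$. The scores form the *matrix profile*, and a pair with the largest score is a *discord*.

**Definition 3.** A *sketch* compresses the training data and the test data separately, using shared random choices that are independent of the data and are not counted in its size. The detector sees only the two results.

The notation $\tilde O$ hides powers of $\log(dnU/\delta)$. A word has $O(\log(dnU/\delta))$ bits, and running times count arithmetic operations. Finally, we make the periodic model of [1] explicit.

**Definition 4.** The data are *$\eta$-periodic* if
$$T^{(j)}_{\rm train}(t)=F^{(j)}(t)+\xi^{(j)}(t),\qquad T^{(j)}_{\rm test}(t)=F^{(j)}(t+\varphi)+\xi'^{(j)}(t)+\Delta^{(j)}(t).$$
Here all $F^{(j)}$ have a common period $P$, and $\varphi$ is an integer phase. The noise values are independent, with mean zero and variance at most $\eta^2$. The term $\Delta$ is arbitrary, and its support is the *anomaly*. The noise is *sub-Gaussian* if each value satisfies $\mathbb E e^{s\xi}\le e^{s^2\eta^2/2}$ for all real $s$.

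## III. Algorithm

The method has a sketching stage and a detection stage. We describe both, explain how dimensions are added, deleted and pooled, and then state the guarantees.

### A. Sketching

Let $N=2^A$ be the least power of two exceeding $m$. Put $\iota=\sqrt{-1}$ and $\chi=e^{2\pi\iota/N}$. For one series, let $z_i\in\mathbb R^m$ be subsequence $i$, normalized if the distance requires it. For $0\le\omega<N$ define
$$Z_\omega(i)=N^{-1/2}\sum_{u=0}^{m-1}z_i(u)\,\chi^{-\omega(i+u)} .$$
The phase uses the absolute time $i+u$, so a sample keeps its phase as the window slides.

Lemma 1 in the Appendix constructs, for any tolerance $\lambda$, a deterministic step function $Z^\lambda_\omega$ with $|Z^\lambda_\omega(i)-Z_\omega(i)|\le\lambda$ at every position. A step function starts at zero and is stored as its list of jumps. One that stays at zero costs nothing.

For $a=0,\dots,A$, set
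$$\lambda_a=\frac{\tau\,2^{-a/2}}{31\sqrt A},$$
and let $\Omega_a$ contain each frequency independently with probability $2^{-a}$. These sets are independent of each other and are shared by all series.

> **Algorithm 1: Sketching (one copy)**
> 1. For each dimension, each level $a$ and each $\omega\in\Omega_a$, record the jumps of $Z_\omega^{\lambda_a}$.
> 2. If $a\ge1$, also record the jumps of $Z_\omega^{\lambda_{a-1}}$.

A record holds its labels, a position and a value, which is $O(1)$ words. We keep $O(\log(dn/\delta))$ independent copies. A copy that exceeds a cap, given in the proof of Theorem 1, is replaced by the empty list.

### B. Detection

Fix a dimension and positions $i,i'$, and mark the training coefficients with a prime. Write $x_+=\max(x,0)$. Put $g_{-1}=0$ and
$$g_a(\omega)=\Big(\big|Z_\omega^{\lambda_a}(i)-\chi^{\omega(i'-i)}Z_\omega'^{\,\lambda_a}(i')\big|-2\lambda_a\Big)_+^2,$$
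$$Y=\sum_{a=0}^A2^a\sum_{\omega\in\Omega_a}\big(g_a(\omega)-g_{a-1}(\omega)\big).\tag{1}$$
The estimate $\hat D_j(i,i')$ is the median of $\sqrt{Y_+}$ over the copies. Subtracting $2\lambda_a$ makes the variance of $Y$ shrink with the true distance, which keeps the estimate accurate for close neighbors.

> **Algorithm 2: Discord detection**
> 1. For each dimension that has a record, and each lag $i'-i$, sweep through the records in time order. At each record, update the affected term of (1) and the median.
> 2. Estimate the score of $(j,i)$ by $\min_{i'}\hat D_j(i,i')$. In a dimension without records, all estimates are zero.
> 3. Return a pair with the largest estimate.

For a self-join, one omits the lags in the exclusion zone.

### C. Adding, Deleting and Pooling Dimensions

Each dimension has its own records. It can be added or deleted without reading the others, as long as the cap is respected.

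For periodic data we pool dimensions before applying Algorithm 1. Fix a constant $\varepsilon\in(0,1/2]$ and an integer $1\le k\le d$. Set
$$b=\lceil d/(km)\rceil,\qquad \ell=\lfloor\varepsilon m/4\rfloor,\qquad\gamma=\varepsilon/100 .$$
Split the dimensions into at most $km$ groups of size at most $b$. For each group $G$, draw $W=O(\gamma^{-2}\log(dnU/\delta))$ independent standard Gaussian filters $h\in\mathbb R^{|G|\times(m+\ell)}$. For each filter, and each power of two $r\in[1/U,\,100Udn/\delta]$, form the two series $\cos(v(t)/r)$ and $\sin(v(t)/r)$, where
$$v(t)=\sum_{j\in G}\ \sum_{u=0}^{m+\ell-1}h(j,u)\,T^{(j)}(t+u).$$
Sketch these series for the plain distance, with subsequence length $\ell+1$ and error $\gamma\sqrt{\ell+1}/10$.

Call a position $i$ *interior* if its *widened window* $[i-\ell,i+m+\ell)$ lies within the original series. For interior $i,i'$, estimate the distance between the subsequences starting at $i-\ell$ and $i'-\ell$ in each of the $2W$ series of scale $r$. Let $\hat K_r(i,i')$ be the sum of the squared estimates divided by $2W(\ell+1)$. With $\kappa(x)=1-e^{-x^2/2}$, the detector returns the group and interior position that maximize
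$$\hat\Pi(G,i)=\max_r\ r\,\kappa^{-1}\Big(\big(\min_{i'}\hat K_r(i,i')-\gamma\big)_+\Big).\tag{2}$$
We set $\kappa^{-1}(x)=\infty$ for $x\ge1$.

### D. Analysis of Accuracy

The proofs are in the Appendix. The first result assumes no structure in the data.

**Theorem 1.** *For either distance and any $\tau>0$, the sketch has*
$$S=O\!\Big(\frac{dn}{\tau^2}\,\log^5(2m)\,\log U\,\log\frac{dn}{\delta}\Big)$$
*words. The factor $\log U$ is absent for the plain distance. Sketching takes time $\tilde O(dn+S)$ and detection takes time $\tilde O(nS)$. With probability at least $1-\delta$,*
$$|\hat D_j(i,i')-D_j(i,i')|\le\tau\qquad\text{for all }j,i,i' .$$
*Hence every score is estimated within $\tau$, and the returned pair has a score within $2\tau$ of the largest.*

Taking $\tau=\sqrt{d/k}$ gives size $\tilde O(kn)$ and detection time $\tilde O(kn^2)$, which are the costs in [1] up to logarithmic factors. For $k=\sqrt d$ the error is $d^{1/4}$. The bound covers all pairs at once, whereas the Chebyshev bound behind $md^{1/4}/\sqrt\delta$ concerns a single pair.

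On periodic data, the threshold also scales with the noise.

**Theorem 2.** *Let the data be $\eta$-periodic, with $\eta\in[1/U,U]$ and $n_{\rm train}\ge P+2m$, and use the plain distance. The pooled sketch has $\tilde O(kn)$ words, is built in time $\tilde O(dn)$, and is searched in time $\tilde O(kn^2)$. It does not use $P$, $\varphi$ or $\eta$.*

*Say that it fails if some test subsequence at least $\varepsilon m$ from both ends has score at least $\tau^*$, but the returned widened window misses the anomaly in the returned group.*

*(a) For sub-Gaussian noise, it fails with probability at most $\delta$ when*
$$\tau^*=(1+\varepsilon)\,\eta\Big(\sqrt{2(m+d/k)}+2\sqrt{\ln(2dn/\delta)}\Big).$$

*(b) For general noise, let $\nu$ be the largest norm of the test noise on one widened window of one group. It fails with probability at most $\delta+dn_{\rm test}2^{-\lfloor n_{\rm train}/(P+2m)\rfloor}$ when*
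$$\tau^*=(1+\varepsilon)\big(\eta\sqrt{2(m+d/k)}+\nu\big).$$

The term $\nu$ appears because heavy-tailed test noise can itself create discords. When $d/k$ and $\log(dn/\delta)$ are $o(m)$, the threshold in (a) is $(1+\varepsilon+o(1))\eta\sqrt{2m}$, compared with $2m\eta$ in [1].

This is essentially the noise floor. With Gaussian noise of variance $\eta^2$, an anomaly-free test subsequence differs from each training subsequence by a fixed vector plus $\mathcal N(0,2\eta^2I_m)$. By Anderson's inequality (a shift cannot increase the Gaussian measure of a centered ball) and a union bound, its score is at least $(1-o(1))\eta\sqrt{2m}$ with high probability.

The two lower bounds hold even when the detector sees the whole test data. Below, $C$ and $c$ are positive absolute constants.

**Theorem 3.** *Let $d\ge2$, $C\log n\le m\le n/2$ and $1\le\tau\le\sqrt m/5$, and use either distance. Suppose a detector finds the discord with probability at least $2/3$ whenever one score is at least $\tau$ and all others are zero. Then the training sketch has $\Omega(dn/\tau^2)$ bits. For the plain distance, the same holds for all $1\le\tau\le\sqrt n/10$.*

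**Theorem 4.** *Let $0<\eta\le1$ and $m\ge C\log n$, and let $P\le n$ be a multiple of $m$. Split one period of the $d$ dimensions into $B=dP/m$ blocks of length $m$, and let $1\le S\le B/100$. There is a distribution of $\eta$-periodic data, with Gaussian noise and one anomalous block, that has two properties.*

1. *With probability at least $0.99$, the anomalous block has plain score at least $c\min\{\sqrt m,\ \eta\sqrt{dP/S}\}$.*
2. *Any detector that uses an $S$-bit training sketch and lists at most $B/10$ blocks includes the anomalous one with probability at most $1/4$.*

Take $P\ge30m$, so that locating the anomaly in time yields such a list. Take also a polylogarithmic number $n/P$ of training periods, which the probability bound of [1, Lemma 2] allows. If $\eta$ is small and $d/k$ exceeds $m$ by a sufficiently large polylogarithmic factor, Theorem 4 forces a threshold of $\tilde\Omega(\eta\sqrt{d/k})$ on every sketch of $\tilde O(kn)$ words. This matches Theorem 2. It also shows that no sketch of $\sqrt d\,n$ words attains $2m\eta$ once $d^{1/4}$ exceeds $m$ by such a factor.

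## IV. Conclusion

With $kn$ words, the best possible additive error for the multidimensional matrix profile is $\sqrt{d/k}$, up to logarithmic factors, throughout the range of Theorem 3. This error is attained with near-linear preprocessing and, up to logarithmic factors, the detection time of the count sketch.

The results are asymptotic. The logarithmic factors are not optimized, and we report no experiments. The sketch is also nonlinear, so it does not support the constant-time changes to individual past samples that a count sketch allows. For periodic data, our bounds differ by about $\sqrt{n/P}$ when there are many periods, and closing that gap remains open.

## Appendix

### a) Modeling of the Sketch

We first show that the sliding coefficients, taken over all frequencies together, need few jumps.

**Lemma 1.** *For each series and each $\lambda>0$, there are step functions $Z^\lambda_\omega$ and weights $w_\lambda(\omega)\ge0$, determined by the series, $m$ and $\lambda$, with these properties.*

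1. *$|Z^\lambda_\omega(i)-Z_\omega(i)|\le\lambda$ at every position $i$.*
2. *$Z^\lambda_\omega$ has $O(w_\lambda(\omega))$ jumps, and $\sum_\omega w_\lambda(\omega)=O(A^3n\log U/\lambda^2)$. The factor $\log U$ is absent for the plain distance.*
3. *For the tolerances in Algorithm 1 and any sorted set $\Omega$, the jumps for all $\omega\in\Omega$ can be listed in time $\tilde O\big(n+\sum_{\omega\in\Omega}w_\lambda(\omega)\big)$.*

*Proof.* We begin with an auxiliary problem. Let $x$ be a series. Let $\alpha$ be a real function on an interval of positions, with $|\alpha|\le1$ and total variation at most 1. On that interval we approximate $\alpha(i)X_\omega(i)$, where
$$X_\omega(i)=N^{-1/2}\sum_{t=i}^{i+m-1}x(t)\chi^{-\omega t}.$$
Put $\rho=\lambda/(4A)$.

*Step 1: dyadic coefficients.* Let $J=[t_0,t_0+p)$ be a dyadic interval with $p\le m$, and let $c_J(\omega)=N^{-1/2}\sum_{t\in J}x(t)\chi^{-\omega t}$. Write $\omega p/N=q+\theta$, with $q$ an integer and $0\le\theta<1$. Then
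$$c_J(\omega)=N^{-1/2}\chi^{-\omega t_0}\sum_{s\ge0}\frac{(-2\pi\iota\theta)^s}{s!}\,y_s(q),\qquad y_s(q)=\sum_{u=0}^{p-1}\Big(\frac up\Big)^sx(t_0+u)\,e^{-2\pi\iota qu/p}.$$
Let $\tilde c_J(\omega)$ keep the terms with $s<R$. Its error is at most $\|x\|(2\pi)^R/R!$, which is at most $\rho$ for a suitable $R=O(\log(2+\|x\|/\rho))$. Define
$$\bar c_J(\omega)=N^{-1/2}\sum_{s<R}\frac{(2\pi)^s}{s!}|y_s(q)|\ \ge\ |\tilde c_J(\omega)| .$$
Parseval's identity gives $\|y_s\|\le\sqrt p\,\|x_J\|$, where $x_J$ is the restriction of $x$ to $J$. Each $q$ corresponds to $N/p$ consecutive frequencies. By the triangle inequality, $\sum_\omega\bar c_J(\omega)^2\le e^{4\pi}\|x_J\|^2$. There are $A$ possible lengths $p$, so
$$\sum_J\sum_\omega\bar c_J(\omega)^2=O(A\|x\|^2).\tag{3}$$

*Step 2: the step functions.* A window is the disjoint union of its maximal dyadic subintervals, and there are at most $2A$ of them. An interval $J$ is maximal exactly when the window contains $J$ but not its parent. The positions $i$ for which this happens form at most two intervals.

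Call $(J,\omega)$ *heavy* if $\bar c_J(\omega)\ge\rho$. For a heavy pair, cut the domain of $\alpha$ wherever its cumulative variation crosses a multiple of $\rho/\bar c_J(\omega)$. This gives a step function $\alpha_{J,\omega}$ with $O(\bar c_J(\omega)/\rho)$ pieces that is within $\rho/\bar c_J(\omega)$ of $\alpha$.

Approximate $\alpha(i)X_\omega(i)$ by the sum of $\alpha_{J,\omega}(i)\tilde c_J(\omega)$ over the maximal intervals $J$ of window $i$ for which $(J,\omega)$ is heavy. Outside the domain of $\alpha$, use zero. Each maximal interval, heavy or not, contributes error at most $2\rho$. The total error is therefore at most $4A\rho=\lambda$.

Let $w_\lambda(\omega)$ be the sum of $\bar c_J(\omega)^2/\rho^2$ over heavy pairs with frequency $\omega$. A heavy pair causes $O(\bar c_J(\omega)/\rho)$ jumps, and this ratio is at least 1. So there are $O(w_\lambda(\omega))$ jumps at frequency $\omega$. By (3),
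$$\sum_\omega w_\lambda(\omega)=O(A^3\|x\|^2/\lambda^2).\tag{4}$$

All the $y_s$ are computed in near-linear time, by $R$ fast Fourier transforms per dyadic interval. Heaviness depends only on $J$ and $q$, so one binary search in $\Omega$ for each $(J,q)$ lists the heavy pairs we need. Evaluating $\tilde c_J(\omega)$ takes $O(R)$ time, and each cut of $\alpha$ takes one binary search. This gives the time bound.

Taking $x=T$ and $\alpha=1$ settles the plain distance.

*Step 3: $z$-normalization.* Split the positions into stretches $(t_0-\lceil m/2\rceil,\,t_0]$, shortening the first if necessary. Every window in a stretch contains the core $[t_0,t_0+\lceil m/2\rceil)$. Let $\bar\mu$ be the mean of the core, and let $\mu_i,\sigma_i$ be the mean and standard deviation of window $i$. Since the core holds at least half of the window, $(\mu_i-\bar\mu)^2\le2\sigma_i^2$. Hence
$$m\sigma_i^2\le\sum_{t=i}^{i+m-1}(T(t)-\bar\mu)^2\le3m\sigma_i^2 .$$

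Split this sum into the part with $t<t_0$ and the part with $t\ge t_0$, and let $M_i$ be the larger part. Then $m\sigma_i^2/2\le M_i\le3m\sigma_i^2$. The first part is nonincreasing in $i$ and the second is nondecreasing, so $M_i$ is first nonincreasing and then nondecreasing. The stretch therefore splits into $O(\log U)$ runs. On each run, either $M_i=0$ throughout, or $M/2<M_i\le M$ for a fixed $M$. In the first case $z_i=0$ and nothing is stored.

In the second case, put $x=(T-\bar\mu)\sqrt{m/M}$ on the union of the run's windows. This series has length at most $2m$ and satisfies $\|x\|^2\le2m$. Its variance on each window lies in $[1/6,2]$. Each sample enters and leaves the window at most once. So the window mean of $x$ has total variation at most $2\|x\|_1/m\le4$, and its window mean square has total variation at most $2\|x\|^2/m\le4$.

It follows that $z_i=\alpha(i)x-\beta(i)\mathbf 1$ on window $i$, where $\alpha$ and $\beta$ have magnitude and total variation $O(1)$. After scaling by constants, apply Steps 1 and 2 to $(x,\alpha)$ and to $(\mathbf 1,\beta)$. Both series have squared norm at most $2m$. Summing (4) and the time bound over the $O((n/m)\log U)$ runs proves all three claims.

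To make each value fit in $O(1)$ words, run the construction with $\lambda/2$ and round real and imaginary parts to the nearest multiple of $\lambda/2$. Rounding creates no new jumps. ∎

### b) Analysis of Arbitrary Data

**Lemma 2.** *Fix a pair of subsequences at distance $D$. For one uncapped copy, $|\sqrt{Y_+}-D|\le\tau$ with probability at least $3/4$.*

*Proof.* Let $e(\omega)=|Z_\omega(i)-\chi^{\omega(i'-i)}Z'_\omega(i')|$. By Parseval's identity, $\sum_\omega e(\omega)^2=D^2$. Lemma 1 gives
$$(e(\omega)-4\lambda_a)_+\le\sqrt{g_a(\omega)}\le e(\omega),$$
and therefore
$$0\le e(\omega)^2-g_a(\omega)\le8\lambda_ae(\omega).\tag{5}$$

The numbers $g_a(\omega)$ do not depend on the random sets. So the expectation of (1) telescopes to $\sum_\omega g_A(\omega)$. By (5) and the Cauchy–Schwarz inequality,
$$|\mathbb EY-D^2|\le8\lambda_A\sqrt N\,D=8\lambda_0D .$$

Level 0 is deterministic. For $a\ge1$, (5) gives $|g_a(\omega)-g_{a-1}(\omega)|\le8\lambda_{a-1}e(\omega)$. By independence,
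$$\operatorname{Var}Y\le\sum_{a=1}^A2^a\cdot64\lambda_{a-1}^2D^2=128A\lambda_0^2D^2 .$$
By Chebyshev's inequality, with probability at least $3/4$,
$$|Y-D^2|\le(8+23\sqrt A)\lambda_0D\le\tau D .$$
If $D>0$, this gives $|\sqrt{Y_+}-D|\le|Y-D^2|/D\le\tau$. If $D=0$, every $g_a$ vanishes and $Y=0$. ∎

*Proof of Theorem 1.* Define the cost of a copy, on the training side or the test side, as the total weight of the step functions it records. By Lemma 1, its expectation is at most
$$d\sum_{a=0}^A2^{-a}\,O\!\Big(\frac{A^3n\log U}{\lambda_a^2}\Big)=O\!\Big(\frac{dnA^5\log U}{\tau^2}\Big).$$
Set the cap at 20 times this bound, and stop building a copy as soon as its cost exceeds the cap. The bounds on size and sketching time then follow from Lemma 1.

By Markov's inequality, a copy exceeds the cap on at least one side with probability at most $1/10$. For a fixed $(j,i,i')$, each copy is thus complete and accurate with probability at least $0.65$. Apply Hoeffding's inequality and a union bound over the at most $dn^2$ triples. With probability at least $1-\delta$, more than half of the copies are accurate for every triple, and then so is every median. Taking minima preserves the error $\tau$, and maximizing the estimated score loses at most $2\tau$.

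It remains to bound the detection time. Suppose dimension $j$ has $S_j\ge1$ records. At a fixed lag, the phase $\chi^{\omega(i'-i)}$ is constant, so a term of (1) changes only at a record. One sweep takes time $\tilde O(S_j)$ and expresses $\hat D_j$ along that lag as a step function with $O(S_j)$ pieces. A segment tree maintains the pointwise minimum over the at most $2n$ lags, at logarithmic cost per piece. The total time is $\tilde O(n\sum_jS_j)=\tilde O(nS)$. ∎

### c) Analysis of Periodic Data

*Proof of Theorem 2.* Each group produces $\tilde O(1)$ series with entries in $[-1,1]$, which are computed by fast convolution. By Theorem 1, they need $\tilde O(n/m)$ words per series. There are at most $\min(d,km)$ groups, which gives the size and sketching time. The sweep of Algorithm 2 also maintains the sums $\hat K_r$, which gives the detection time.

*Accuracy of (2).* Fix the data, a group $G$, a scale $r$ and interior positions $i,i'$. Let $D$ be the Euclidean distance between the two windows, taken over all dimensions of $G$ together. Let $D^+$ be the same distance for the widened windows.

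For $t\in[i-\ell,i]$, the filter window $[t,t+m+\ell)$ contains the original window and lies inside the widened one. With $t'=t+i'-i$, the difference $v(t)-v'(t')$ is therefore a centered Gaussian with standard deviation in $[D,D^+]$. Hence
$$\mathbb E\Big[1-\cos\frac{v(t)-v'(t')}{r}\Big]\in\big[\kappa(D/r),\ \kappa(D^+/r)\big].$$

If exact distances were used, $\hat K_r(i,i')$ would be the average of these terms over $t$ and over the $W$ filters. Each filter contributes an independent value in $[0,2]$, so Hoeffding's inequality puts the average within $\gamma/2$ of its mean. Each distance being estimated is at most $2\sqrt{\ell+1}$, so the error allowed in Theorem 1 changes the average by at most another $\gamma/2$. By a union bound, with probability at least $1-\delta/2$,
$$\kappa(D/r)-\gamma\le\hat K_r(i,i')\le\kappa(D^+/r)+\gamma\tag{6}$$
for all $G,r,i,i'$. The right side of (6) implies
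$$\hat\Pi(G,i)\le\min_{i'}D^+.\tag{7}$$

Now suppose an interior subsequence $i$ in some dimension of $G$ has score at least $\tau^*$. Then $D\ge\tau^*$ for every $i'$. Choose a scale $r\in[\tau^*,2\tau^*]$. In case (a), such a scale always exists. In case (b), it exists except with probability $\delta/4$, because Markov's inequality gives $\nu^2\le4dn\eta^2/\delta$. Since $\kappa'\ge0.24$ on $[1/4,1]$, the left side of (6) gives
$$\hat\Pi(G,i)\ge r\,\kappa^{-1}\big(\kappa(\tau^*/r)-2\gamma\big)\ge(1-\varepsilon/4)\,\tau^*.\tag{8}$$

*Windows that miss the anomaly.* Let the widened window of $(G,i)$ miss the anomaly. It contains at most $H=b(m+2\ell)$ samples, and $\sqrt H\le(1+\varepsilon/4)\sqrt{m+d/k}$. There is an interior training position with the same phase, and the difference between the two widened windows consists only of noise.

For (a), we use the following consequence of [15]. A vector of at most $H$ independent sub-Gaussian coordinates with parameter $\sigma$ has norm at most $\sigma(\sqrt H+\sqrt{2t})$, except with probability $e^{-t}$. Apply this with $\sigma=\sqrt2\,\eta$ and $t=\ln(2dn/\delta)$. A union bound over the at most $dn$ pairs $(G,i)$ costs $\delta/2$.

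For (b), the training series contains at least $\lfloor n_{\rm train}/(P+2m)\rfloor$ disjoint widened windows with the required phase. By Markov's inequality, each independently has noise norm at most $\eta\sqrt{2H}$ with probability at least $1/2$. If one does, then $\min_{i'}D^+\le\eta\sqrt{2H}+\nu$. Take a union bound over the at most $dn_{\rm test}$ pairs.

In both cases, outside the stated failure probability, (7) gives
$$\hat\Pi(G,i)\le\frac{1+\varepsilon/4}{1+\varepsilon}\,\tau^*\le(1-\varepsilon/2)\,\tau^*$$
for every pair that misses the anomaly. By (8), no such pair is returned. ∎

### d) Limits of All Sketches

*Proof of Theorem 3.* We use the augmented indexing bound [16], [6]. Alice holds $M$ bits, while Bob holds an index and all the bits before it. Any one-way protocol with shared randomness in which Bob learns the indexed bit with probability at least $0.6$ sends $\Omega(M)$ bits.

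Let $q=\lceil4\tau^2\rceil\le m/4$, and let $V\in\{\pm1\}^n$ be a shared uniformly random string. After its first $m$ positions, mark $\lfloor(n-m)/q\rfloor$ consecutive chunks of length $q$. Alice holds a sign $\beta_{j,p}$ for each $j\le\lfloor d/2\rfloor$ and each chunk $p$, ordered lexicographically. This is $\Omega(dn/\tau^2)$ bits. Her training dimensions $2j-1$ and $2j$ both equal $V$ with each chunk $p$ multiplied by $\beta_{j,p}$. A leftover dimension equals $V$. She sends the sketch.

Bob, with index $(j,p)$, builds test data of length $m$. In dimensions $2j-1$ and $2j$ he uses the training window that ends with chunk $p$, guessing $\beta_{j,p}=+1$ in one and $-1$ in the other. He knows all the other signs in that window. In the remaining dimensions he uses the first $m$ entries of $V$. Every score is then zero, except that of the wrong guess.

The wrong guess differs from the aligned training window in $q$ places. At any lag $s\ne0$, the products $V(t)V(t+s)$ are independent uniform signs, because the pairs $\{t,t+s\}$ form a forest. So the number of differences is binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, with probability at least $1-(n+2)e^{-m/8}\ge0.95$, the wrong guess differs from every training window in at least $q$ places and has mean in $[-1/2,1/2]$.

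Under $z$-normalization, its entries then keep their signs and have magnitude at least $1/2$. The entries of a training window keep their signs or become zero. For either distance, the score is thus at least $\sqrt q/2\ge\tau$. The dimension returned by the detector reveals $\beta_{j,p}$ with probability at least $2/3-0.05>0.6$, which proves the first claim.

For the plain distance with $\sqrt m/5<\tau\le\sqrt n/10$, put $\Gamma=5\tau/\sqrt m$. Use the same construction with threshold $\sqrt m/5$ and length $n'=\lfloor n/\Gamma^2\rfloor\ge4m$, and multiply all data by $\Gamma$. Every series has squared norm at most $n$, and the bound is $\Omega(dn'/m)=\Omega(dn/\tau^2)$. ∎

*Proof of Theorem 4.* Let the blocks $F_1,\dots,F_B$ of the periodic pattern be independent $\mathcal N(0,I_m)$ vectors. Fix the shared randomness, and let $\mathsf M$ be the training sketch. Without an anomaly, the test data are one period, with blocks $Q_v=F_v+\eta\xi_v$ for independent standard Gaussian vectors $\xi_v$.

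To plant the anomaly, choose $v$ uniformly and replace $F_v$ in the test data by
$$F_v^\theta=F_v\cos\theta+E\sin\theta,$$
where $E$ is a fresh standard Gaussian vector. Define $\theta_0$ by $\cos\theta_0=1/(1+\eta^2)$, so that $\eta\le\theta_0\le\pi/3$. Take
$$\theta=t\theta_0,\qquad t=\Big\lfloor\min\Big\{\tfrac1{10}\sqrt{B/S},\ \tfrac{\pi}{2\theta_0}\Big\}\Big\rfloor\ge1 .$$

*The score.* Condition on everything except $E$. By Anderson's inequality, the anomalous block lies within $\tfrac12\sqrt m\sin\theta$ of a given training window with probability at most $\Pr[\|E\|\le\sqrt m/2]=e^{-\Omega(m)}$. We also have $\sin\theta=\Omega(\min\{1,\eta\sqrt{B/S}\})$. A union bound over the training windows proves the first property.

*The detector.* For fixed $v$, let $p_f$ be the law of $(\mathsf M,Q_{-v})$ given $F_v=f$, where $Q_{-v}$ denotes the other test blocks. Put
$$\Psi_v(\theta)=\mathbb E\,\mathrm{TV}\big(p_{F_v},p_{F_v^\theta}\big),$$
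where TV is total variation distance. The pair $(F_v,F_v^\theta)$ is exchangeable. So the detector's input with an anomaly at $v$ can be generated by keeping $Q_v=F_v+\eta\xi_v$ and drawing the rest from $p_{F_v^\theta}$. Its law is therefore within $\Psi_v(\theta)$ of the law without an anomaly.

Each pair $(F_v^{s\theta_0},F_v^{(s+1)\theta_0})$ has the law of $(F_v,F_v^{\theta_0})$. The triangle inequality gives $\Psi_v(\theta)\le t\,\Psi_v(\theta_0)$.

By the choice of $\theta_0$, the pair $(F_v,F_v^{\theta_0})$ has the law of two conditionally independent draws of $F_v$ given $Q_v$. Also, $(\mathsf M,Q_{-v})$ is independent of $Q_v$ given $F_v$. Compare both laws in $\Psi_v(\theta_0)$ with the law of $(\mathsf M,Q_{-v})$ given $Q_v$. Pinsker's and Jensen's inequalities yield
$$\Psi_v(\theta_0)\le\sqrt{2I_v},\qquad I_v=I(F_v;\mathsf M,Q_{-v}\mid Q_v)=I(F_v;\mathsf M\mid Q).$$
The blocks $F_v$ are independent given $Q$, so $\sum_vI_v\le I(F;\mathsf M\mid Q)\le S\ln2$. Hence
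$$\frac1B\sum_v\Psi_v(\theta)\le t\sqrt{\frac{2S\ln2}{B}}\le0.12 .$$
Without an anomaly, the detector's list contains a uniformly chosen $v$ with probability at most $0.1$. With the anomaly at $v$, the probability is therefore at most $0.22<1/4$. ∎
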